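\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\df}{\mathrm{def}}

\title{When Can Gradients Be Recycled?\\ A Sharp Threshold at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel Monte Carlo variational inference reuses earlier gradient estimates so that later optimization steps need few samples. We study how much any such scheme can save on convex problems. The task is to give gradient descent an $\eps$-accurate gradient at each of $T$ steps, when the sampled losses are convex, $1$-Lipschitz and $L$-smooth. The answer changes abruptly at the learning rate $2/L$. For a fixed rate below it and $T\le\eps^{-2}$, the optimal number of gradient evaluations is $\Theta(\sqrt T\eps^{-2}\log T)$, and a multilevel estimator with restarts attains it. For a fixed rate above it, the optimum is $\Theta(T\eps^{-2}\log T)$, the cost of a fresh batch at every step. Our main theorem shows that, above the threshold, even the samples cannot be recycled: $\Omega(T\eps^{-2}/\log(T/\eps))$ of them are needed by an estimator that sees each sampled loss in full and has unlimited computation. In particular, $\eps^{-2}$ accurate steps of gradient descent on convex Lipschitz losses take $\widetilde\Theta(\eps^{-4})$ samples. This answers a question of Livni (2022), who proved a bound of $\widetilde\Omega(\eps^{-2.5})$ for a restricted class of estimators.
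\end{abstract}

\section{Introduction}

Monte Carlo variational inference (MCVI) minimizes an expectation by gradient descent, with each gradient estimated from random samples \citep{kingma14,ranganath14}. Most of its cost goes into controlling the error of these estimates. The usual remedies, such as control variates and quasi-Monte Carlo \citep{buchholz18}, treat each step separately.

\citet{fujisawa21} proposed to share the work between steps. They regard the iterates as the levels of a multilevel Monte Carlo (MLMC) estimator \citep{giles08}. One large batch is drawn at the start. Afterwards only differences of gradients are estimated, with a sample size proportional to the learning rate. The aim is to have accurate gradients along the whole path for much less than one large batch per step.

In this paper, we ask when that aim can be met by any estimator. For convex losses with smoothness constant $L$, the answer depends on whether the learning rate is below or above $2/L$, a value often called the edge of stability \citep{cohen21}. Our contributions are as follows.
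\begin{itemize}
\item Below the edge, we show that the multilevel estimator with a suitable restart rule has a cost that grows as the square root of the sum of the learning rates. A lower bound matches it up to a constant (Theorem~\ref{thm:small}).
\item Above the edge, we show that no estimator saves more than a constant factor in gradient evaluations over fresh sampling (Theorem~\ref{thm:large}).
\item Above the edge, we show that no estimator saves more than logarithmic factors in \emph{samples}, even if evaluations are free (Theorem~\ref{thm:main}). This is our main result. At or below the edge, a single batch can serve many steps (Proposition~\ref{prop:batch}).
\item We deduce that $\eps^{-2}$ accurate steps of gradient descent in stochastic convex optimization have sample complexity $\widetilde\Theta(\eps^{-4})$ (Corollary~\ref{cor}).
\end{itemize}

Section~\ref{sec:back} states the problem and reviews earlier work. Section~\ref{sec:method} derives the estimator, Section~\ref{sec:theory} gives the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

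\section{Background}\label{sec:back}

Norms are Euclidean. The letters $c,C$ denote positive universal constants, and $c_\delta,C_\delta$ denote positive constants that depend only on $\delta$. Their values may change from line to line.

\subsection{MCVI and the Multilevel Estimator}

With the reparameterization trick, the MCVI objective has the form $F(\lambda)=\E f(\lambda,\xi)$, where the law of $\xi$ does not depend on the parameter $\lambda\in\R^d$. Write $g_\lambda(\xi)=\nabla_\lambda f(\lambda,\xi)$. Given learning rates $\alpha_0,\dots,\alpha_{T-1}>0$ and estimates $\hat g_t$, the iterates are
\begin{equation}\label{eq:gd}
\lambda_{t+1}=\lambda_t-\alpha_t\hat g_t .
\end{equation}
\citet{fujisawa21} take $\hat g_t=\tilde g_t$ for every $t\ge1$, where
\begin{equation}\label{eq:ml}
\tilde g_t=\hat g_{t-1}+\frac1{N_t}\sum_{n=1}^{N_t}\Delta_{t,n},\qquad
\Delta_{t,n}=g_{\lambda_t}(\xi_{t,n})-g_{\lambda_{t-1}}(\xi_{t,n}),
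\end{equation}
the $\xi_{t,n}$ are fresh samples, and $N_t$ is proportional to $\alpha_{t-1}$. They bound the variance of $\hat g_t$ given the past. This does not bound the error $\hat g_t-\nabla F(\lambda_t)$, which is a martingale and so has a nondecreasing mean square. We work with the error itself.

\subsection{The Tracking Problem}

\begin{assump}[Losses]\label{ass}
For every $\xi$, the function $f(\cdot,\xi)$ is convex, $G$-Lipschitz and $L$-smooth, that is, its gradient is $L$-Lipschitz.
\end{assump}

This holds, for example, when $\lambda$ is the location of the variational distribution and the negative log-density of the model has these three properties.

\begin{definition}[Tracker]
A \emph{tracker} is a randomized procedure that knows $G,L,\lambda_0$ and the learning rates, draws i.i.d.\ samples, and produces $\hat g_0,\dots,\hat g_{T-1}$, with iterates given by Eq.~\ref{eq:gd}. It is \emph{$\eps$-accurate} if, for every problem satisfying Assumption~\ref{ass} in any dimension, with probability at least $2/3$,
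\[
\|\hat g_t-\nabla F(\lambda_t)\|\le\eps\quad\text{for all }t<T .
\]
\end{definition}

We consider two costs, both in the worst case.
\begin{itemize}
\item \emph{Evaluations.} The tracker learns about a sample only through the value and gradient of its loss. It may evaluate any sample it has drawn at any point. Let $Q^*$ be the least number of evaluations of an $\eps$-accurate tracker.
\item \emph{Samples.} Each sample reveals the entire function $f(\cdot,\xi)$, as in the global oracle of \citet{foster19}. Let $N^*$ be the least number of samples of an $\eps$-accurate tracker.
\end{itemize}
Clearly $N^*\le Q^*$. Throughout, we write
\[
m=G/\eps,\qquad S=L\sum_{t<T}\alpha_t,
\]
and assume $m\ge100$. One gradient costs about $m^2$ samples. A fresh batch at each step gives $Q^*\le CTm^2\log(2T)$.

\subsection{Other Related Studies}

Table~\ref{tab} summarizes our bounds.

\paragraph{Recursive estimators:}
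Eq.~\ref{eq:ml} is the recursion of SARAH \citep{nguyen17} and SPIDER \citep{fang18}. The SPIDER analysis does not use convexity, and it gives a tracking cost that is linear in $S$. Our Lemma~\ref{lem:drop} is the basic inequality of \citet{nguyen17}, whose variant SARAH+ also restarts according to the norm of the estimate. \citet{carlon20} choose sample sizes and restarts adaptively for the same recursion. We do not know of an earlier square-root bound for tracking, or of a matching lower bound. The lower bounds of \citet{arjevani23} and \citet{chen26} allow samples to be reused, but they concern stationary points of nonconvex functions and charge for oracle calls.

\paragraph{Accurate gradients from reused data:}
The closest work is by \citet{livni22}, who asked how many samples are needed for $\eps$-accurate estimates of $\eps^{-2}$ gradients of a convex Lipschitz objective. He proved $\Omega(\eps^{-3})$ when the query points are chosen maliciously. For gradient descent he proved $\widetilde\Omega(\eps^{-2.5})$ under restrictions on the estimator. Fresh sampling gives $\widetilde O(\eps^{-4})$. It is also known that gradient descent on the empirical risk is stable for rates up to $2/L$ \citep{hardt16}, and that it can overfit for nonsmooth losses \citep{amir21}. Those results concern one particular estimator.

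\paragraph{Adaptive data analysis:}
Our counting argument belongs to the family of fingerprinting arguments \citep{bun14,hardt14,steinke15}. In the classical attacks, the analyst who chooses the queries knows more than the estimator. Gradient descent knows nothing beyond the estimates it is given. Analysts of this kind were studied by \citet{elder16} and by \citet{nissim23}, whose lower bound uses public-key cryptography and applies to efficient estimators. Theorem~\ref{thm:main} is unconditional.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & $L\alpha<2$ & $L\alpha>2$\\
\midrule
Evaluations $Q^*$ & $\Theta(\sqrt T\,m^2\log T)$ for $T\le m^2$ & $\Theta(Tm^2\log T)$\\
Samples $N^*$ & $\widetilde\Theta(m^2)$ for $T\le m$ & $\widetilde\Theta(Tm^2)$ for $T\le e^{o(m)}$\\
\bottomrule
\end{tabular}
\caption{Cost of tracking for a constant learning rate $\alpha$, with $L\alpha$ fixed, $T\ge2$ and $m=G/\eps$ large. The notation $\widetilde\Theta$ hides powers of $\log(Tm)$.}\label{tab}
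\end{table}

\section{Multilevel Estimation with Restarts}\label{sec:method}

In this section we rescale $\lambda$ and $f$ so that $G=L=1$. Then $\eps=1/m$ and $S=\sum_t\alpha_t$. We assume $\alpha_t\le2-\delta$ for some $\delta\in(0,1]$.

\subsection{Key Idea}

For convex losses, each correction in Eq.~\ref{eq:ml} reduces the squared norm of the estimate by an amount that controls the noise it adds.

\begin{lem}[Noise is bounded by the decrease in norm]\label{lem:drop}
For every realization of the samples,
\[
\frac1{N_t}\sum_{n}\|\Delta_{t,n}\|^2\le\frac{\alpha_{t-1}}{2-\alpha_{t-1}}\bigl(\|\hat g_{t-1}\|^2-\|\tilde g_t\|^2\bigr).
\]
\end{lem}
\begin{proof}
Co-coercivity gives $\|\Delta_{t,n}\|^2\le\ip{\Delta_{t,n}}{\lambda_t-\lambda_{t-1}}=-\alpha_{t-1}\ip{\Delta_{t,n}}{\hat g_{t-1}}$. Expand $\|\tilde g_t\|^2$, and bound the squared norm of the average of the $\Delta_{t,n}$ by the average of their squared norms.
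\end{proof}

The tracker can observe this decrease. It can therefore restart exactly when too much noise may have accumulated. Since the squared norm starts below $1$, only a limited number of restarts can occur.

\subsection{Derivation}

Suppose that we restart after each decrease of $\gamma$. Ignoring logarithms, the restarts cost $m^2/\gamma$ evaluations. By Lemma~\ref{lem:drop}, corrections with $N_t\approx\gamma m^2\alpha_{t-1}$ keep the error below $\eps$, and they cost $\gamma m^2S$. The two costs balance at $\gamma\approx S^{-1/2}$. We also need $\gamma\ge2\eps$, so that a restart does not undo the decrease. Accordingly, set
\begin{gather*}
\gamma=2\eps+\frac1{1+\sqrt S},\qquad K=\lceil2/\gamma\rceil+2,\qquad \ell=\log(12K),\\
\mu=\frac{80\ell}{\eps},\qquad N_0=\Bigl\lceil\frac{48\mu}{\eps}\Bigr\rceil,\qquad B=\frac{48\mu\gamma}{\delta\eps}.
\end{gather*}
This gives Algorithm~\ref{alg}. It keeps the rule $N_t\propto\alpha_{t-1}$ of \citet{fujisawa21}.

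\begin{algorithm}[t]
\caption{Multilevel tracker with restarts}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0$ to $T-1$}
\STATE if $t\ge1$, compute $\tilde g_t$ by Eq.~\ref{eq:ml} with $N_t=\lceil B\alpha_{t-1}\rceil$
\IF{$t\ge1$ and $\|\tilde g_t\|^2\ge r-\gamma$}
\STATE $\hat g_t=\tilde g_t$
\ELSE
\STATE restart: let $\hat g_t$ be the mean of $N_0$ fresh gradients at $\lambda_t$, and set $r=\|\hat g_t\|^2$
\STATE if this is the $K$th restart, stop sampling and output $0$ from now on
\ENDIF
\STATE $\lambda_{t+1}=\lambda_t-\alpha_t\hat g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Very short steps are merged beforehand. We group consecutive steps into blocks, opening a new block whenever the sum of the rates in the current one would exceed $\eps/4$. Algorithm~\ref{alg} treats each block as one step, and its estimate is used throughout the block.

\section{Theoretical Analyses}\label{sec:theory}

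\subsection{Below the Edge of Stability}

\begin{thm}[Evaluations, small learning rates]\label{thm:small}
Let $\delta\in(0,1]$ and suppose that $L\alpha_t\le2-\delta$ for all $t$. Then
\[
c\,(1+\sqrt S)\,m^2\log(2+S)\;\le\;Q^*\;\le\;\frac C\delta\bigl((1+\sqrt S)\,m^2+Sm\bigr)\log(2+S).
\]
Algorithm~\ref{alg} attains the upper bound, and the lower bound holds in dimension two.
\end{thm}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

The bounds agree up to a constant when $S\le m^2$. In this range the learning rate schedule affects the optimal cost only through its sum.

If only samples are counted, known stability arguments give a further saving.

\begin{prop}[Samples, small learning rates]\label{prop:batch}
If $L\alpha_t\le2$ for all $t$, then
\[
cm^2\le N^*\le C\bigl(m^2+Sm\log(Tm)\bigr)\log(2T).
\]
The upper bound is attained by using the same batch at every step.
\end{prop}
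\begin{proof}
See Appendix~\ref{app:batch}.
\end{proof}

\subsection{Above the Edge of Stability}

Both savings disappear once the learning rate exceeds $2/L$ by any fixed factor.

\begin{thm}[Evaluations, large learning rates]\label{thm:large}
Let $\delta\in(0,1]$, $\alpha_t=\alpha$ and $L\alpha\ge2+\delta$. If $m\ge C_\delta$, then
\[
c_\delta Tm^2\log(2T)\le Q^*\le CTm^2\log(2T).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

\begin{thm}[Samples, large learning rates]\label{thm:main}
Let $\delta\in(0,1]$, $\alpha_t=\alpha$ and $L\alpha\ge2+\delta$. If $\log(Tm)\le c_\delta m$, then
\[
N^*\ge c_\delta\frac{Tm^2}{\log(Tm)} .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $T\le m$, Proposition~\ref{prop:batch} and Theorem~\ref{thm:main} give an all-or-nothing transition, up to logarithms. One batch serves the whole path when $L\alpha\le2$. Every step needs its own batch when $L\alpha\ge2+\delta$.

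\begin{cor}[Stochastic convex optimization]\label{cor}
Consider convex $1$-Lipschitz losses with no smoothness bound, any constant learning rate $\alpha$, and $T=\lceil\eps^{-2}\rceil$. For $\eps\le c$, the number of samples needed to estimate all $T$ gradients within $\eps$ lies between $c\,\eps^{-4}/\log(1/\eps)$ and $C\eps^{-4}\log(1/\eps)$. If $\alpha\le c$, the same holds for gradient descent projected onto the unit ball around $\lambda_0$.
\end{cor}
\begin{proof}
Fresh sampling gives the upper bound. For the lower bound, apply Theorem~\ref{thm:main} with $L=3/\alpha$. The accurate iterates used in its proof stay within $C\alpha$ of $\lambda_0$, so the projection does not act on them.
\end{proof}

\subsection{Outline of the Proof of Theorem~\ref{thm:main}}

The proof has three parts.

First, above the edge, gradient descent on one convex loss can sustain an oscillation that serves as a clock. With this clock it can execute any sequence of Lipschitz maps, each averaged over the samples, with an error of $O_\delta(\eps)$ per map (Lemma~\ref{lem:sim}).

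Second, we define a search problem on a tree. To leave a node, one must name a direction that correlates with a hidden mean, and state the value of the correlation. Any successful direction is unusually well aligned with about $m^2$ of the samples that produced it. Those samples disagree with the stated value, and by construction they contain no information below the chosen child. Reaching depth $k$ therefore takes about $km^2$ samples (Lemma~\ref{lem:hard}).

Third, we give a sequence of Lipschitz maps that descends one level of the tree in $O(\log(Tm))$ steps, whatever small errors the tracker adds (Lemma~\ref{lem:prog}). Rounding a vector to the name of a child is discontinuous, so it cannot be used. We instead store square roots of probabilities over the possible names, and double the length of the names by tensor squaring.

\section{Conclusion}\label{sec:concl}

For convex losses, the learning rate $2/L$ separates the regime in which gradients can be recycled from the regime in which they cannot. Below it, the multilevel estimator with restarts is optimal in evaluations for $S\le m^2$. Above it, fresh sampling is optimal in evaluations, and optimal in samples up to logarithms.

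The results have several limitations. The lower bounds concern the whole class in Assumption~\ref{ass}, not a particular variational family, and they require every estimate to be accurate. The instance in Theorem~\ref{thm:main} has dimension exponential in a polynomial of $T$ and $m$. Below the edge, we have not determined $N^*$ for $S\gg m$ or $Q^*$ for $S\gg m^2$. We have also not determined $Q^*$ at exactly $L\alpha=2$.

\appendix

\section{Auxiliary Lemmas}

The first lemma follows the method of \citet{pinelis94}.

\begin{lem}[Concentration]\label{lem:conc}
Let $X_1,X_2,\dots$ be adapted random vectors with $\|X_j\|\le b$, and let $M_n=\sum_{j\le n}(X_j-\E_{j-1}X_j)$. Fix $0<\mu\le1/(2b)$ and $\ell\ge1$. With probability at least $1-2e^{-\ell}$,
\[
\|M_n\|\le3\mu\sum_{j\le n}\|X_j\|^2+5\ell/\mu\quad\text{for all }n .
\]
\end{lem}
\begin{proof}
Let $V_n=\sum_{j\le n}\E_{j-1}\|X_j\|^2$ and $\phi(x)=\cosh(\mu\|x\|)$. We have $\nabla^2\phi\preceq\mu^2\phi I$, and $\phi(x+h)\le e\phi(x)$ when $\mu\|h\|\le1$. By Taylor's formula, $\phi(M_n)\exp(-\frac e2\mu^2V_n)$ is a supermartingale. Since $e^{-y}\le1-y/2$ on $[0,1]$, so is $\exp(\frac12\mu^2V_n-\mu^2\sum_{j\le n}\|X_j\|^2)$. By Ville's inequality, both stay below $e^\ell$ with probability at least $1-2e^{-\ell}$. On that event,
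\[
\mu\|M_n\|\le\log2+\ell+\tfrac e2\mu^2V_n\le\log2+(1+e)\ell+e\mu^2\sum_{j\le n}\|X_j\|^2.\qedhere
\]
\end{proof}

The next bound is of the type proved by \citet{feige94}.

\begin{lem}[Coins]\label{lem:coins}
Consider $K$ coins with values $\pm1$ and means $\beta s_j$, where $s\in\{\pm1\}^K$ and $0<\beta\le1/2$. Suppose that an adaptive procedure makes at most $Q$ flips and, for every $s$, returns $s$ with probability at least $2/3$. Then $Q\ge K\log(2K)/(12\beta^2)$.
\end{lem}
\begin{proof}
Draw $s$ and $j$ uniformly. Let $P$ be the joint law of $(s,j)$ and the transcript under $s$. Let $P'$ be the same law when the transcript is generated with $s_j$ reversed. Under $P$, coin $j$ is flipped at most $Q/K$ times on average, so $\mathrm{KL}(P\|P')\le4\beta^2Q/K$. The output equals $s$ with probability at least $2/3$ under $P$, and at most $1/(3K)$ under $P'$. Data processing gives $\mathrm{KL}(P\|P')\ge\frac13\log(2K)$.
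\end{proof}

Taking $G=1$, $f(\lambda,\xi)=\xi\lambda$ on $\R$ and one coin with $\beta=2\eps$ shows that, for any learning rates,
\begin{equation}\label{eq:base}
Q^*\ge N^*\ge cm^2 .
\end{equation}

The last lemma is smooth convex interpolation \citep{taylor17,azagra17}.

\begin{lem}[Interpolation]\label{lem:interp}
Let $(x_i,f_i,g_i)$ be a bounded family of triples with $\|g_i\|\le G'$ and
\begin{equation}\label{eq:interp}
f_j\ge f_i+\ip{g_i}{x_j-x_i}+\frac1{2\theta}\|g_j-g_i\|^2\quad\text{for all }i,j .
\end{equation}
Then the family determines a convex, $\theta$-smooth, $G'$-Lipschitz function $f$ with $\nabla f(x_i)=g_i$ for all $i$.
\end{lem}
\begin{proof}
Let $h(g)=\sup_i\{\ip{x_i}g-f_i+\|g-g_i\|^2/(2\theta)\}$ for $\|g\|\le G'$, and $h(g)=\infty$ otherwise. This function is $1/\theta$-strongly convex, so its conjugate $f$ is convex, $\theta$-smooth and $G'$-Lipschitz. By Eq.~\ref{eq:interp}, the supremum at $g_j$ is attained at $i=j$. Hence $x_j\in\partial h(g_j)$, which means that $\nabla f(x_j)=g_j$.
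\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

We take $G=L=1$.

\paragraph{Upper bound.}
By Lemma~\ref{lem:drop}, $\|\hat g_t\|\le1$ always. Any two consecutive blocks have total rate above $\eps/4$, so there are $T'\le1+8Sm$ blocks. Within a block of several steps, the iterate and the true gradient move by at most $\eps/4$. It is thus enough to prove accuracy $\eps/4$ for the merged schedule, which we again denote by $\alpha_t$.

For each of the at most $K$ restarts, apply Lemma~\ref{lem:conc} twice. The first application is to the restart batch, with $X=g_{\lambda_s}(\xi)/N_0$, where $s$ is the restart time. The second is to the terms $X=\Delta_{t,n}/N_t$ that follow, up to and including the step that triggers the next restart. These satisfy $\|X\|\le\alpha_{t-1}/N_t\le1/B$. All the conclusions hold together with probability at least $1-4Ke^{-\ell}=2/3$. We work on this event.

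At a restart time $s$,
\[
\|\hat g_s-\nabla F(\lambda_s)\|\le3\mu/N_0+5\ell/\mu\le\eps/8 .
\]
Let $t>s$, with no restart strictly between $s$ and $t$, and put $D_t=\|\hat g_s\|^2-\|\tilde g_t\|^2$. By Lemma~\ref{lem:drop}, the squared norms of the terms $X$ up to step $t$ sum to at most $D_t/(\delta B)$. Their conditional means sum to $\nabla F(\lambda_t)-\nabla F(\lambda_s)$. Therefore
\[
\|\tilde g_t-\nabla F(\lambda_t)\|\le\frac{3\eps}{16}+\frac{\eps D_t}{16\gamma}.
\]
If $\tilde g_t$ is accepted, then $D_t\le\gamma$ and the error is at most $\eps/4$.

Otherwise $D_t>\gamma$, and the new estimate satisfies $\|\hat g_t-\tilde g_t\|\le3\eps D_t/(8\gamma)\le3D_t/16$. Hence
\[
\|\hat g_t\|^2\le\|\tilde g_t\|^2+\tfrac38D_t\le\|\hat g_s\|^2-\gamma/2 .
\]
Since $(K-1)\gamma/2>1$, the $K$th restart does not occur, and all estimates are accurate.

On every run, the number of evaluations is at most $KN_0+2T'+2BS$. The bound follows from $K\le C(1+\sqrt S)$, $\ell\le C\log(2+S)$ and $\gamma S\le2S/m+\sqrt S$.

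\paragraph{Lower bound.}
Fix a smooth function $b:\R\to[0,1/2]$ that is supported in $[0,1]$ and equals $1/2$ on $[1/3,2/3]$. Let $C_0\ge1$ bound $|b'|$ and $|b''|$. Put $K=\lfloor\sqrt{(S-2)_+/(100C_0)}\rfloor$. If $K=0$, use Eq.~\ref{eq:base}. Otherwise let $w=20C_0K$.

A sample consists of independent signs $\xi_0,\dots,\xi_{K-1}$ with means $16\eps s_j$. For $\lambda=(a,y)\in\R^2$, define
\[
f(\lambda,\xi)=\tfrac14\bigl(h(y+\phi_\xi(a))+k(a)-a\bigr),\qquad\phi_\xi(a)=\sum_j\xi_j\,b(a/w-j).
\]
Here $h$ is the Huber function, whose derivative is the identity clipped to $[-1,1]$. The function $k$ has $k(0)=k'(0)=0$, with $k''=C_0/w^2$ on $[0,Kw]$ and $k''=0$ elsewhere. Then $|\phi_\xi'|\le1/20$, $0\le k'\le1/20$ and $|\phi_\xi''|\le k''\le1/400$. Almost everywhere,
\[
4\nabla^2f=h''\,(\phi_\xi',1)^\top(\phi_\xi',1)+(h'\phi_\xi''+k'')\,(1,0)^\top(1,0).
\]
So Assumption~\ref{ass} holds. Also $\partial_af\in[-21/80,-18/80]$.

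Start at $\lambda_0=0$ and suppose that all estimates are accurate. Each step increases $a$ by at least $\alpha_t/5$ and by at most $2/3$. Thus $a_{T-1}\ge(S-2)/5\ge Kw$, and for every $j$ some $a_t$ lies where $b(a/w-j)=1/2$.

For $|y|\le1/2$ we have $\partial_yF=(y+\E\phi_\xi(a))/4$, with $|\E\phi_\xi|\le8\eps$. Hence $|y_{t+1}|\le(1-\alpha_t/4)|y_t|+3\eps\alpha_t$, and by induction $|y_t|\le12\eps$. At the iterate just found, $\partial_yF=y_t/4+2\eps s_j$, so $\hat g_t$ reveals $s_j$.

The tracker therefore identifies $s$. Each evaluation depends on at most one sign of one sample. Lemma~\ref{lem:coins} gives $Q^*\ge cKm^2\log(2K)$. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}\label{app:batch}

The lower bound is Eq.~\ref{eq:base}. For the upper bound we use the moment inequality of \citet{bousquet20}, in the Hilbert-space form of \citet{fan24}. Let $h_1,\dots,h_n$ be vector-valued functions of independent variables $\xi_1,\dots,\xi_n$. Suppose that $\|h_i\|\le2$, that $h_i$ has mean zero given $(\xi_j)_{j\ne i}$, and that changing one $\xi_j$ with $j\ne i$ changes $h_i$ by at most $b$. Then, for $p\ge2$, the $L^p$ norm of $\|\sum_ih_i\|$ is at most $C(\sqrt{pn}+pnb\log(2n))$.

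Take $G=L=1$ and $\hat g_t=n^{-1}\sum_ig_{\lambda_t}(\xi_i)$. Each step is nonexpansive, so replacing one sample moves $\lambda_t$ by at most $2S/n$ \citep{hardt16}. Let $\lambda_t^{(i)}$ be the iterate obtained when $\xi_i$ is replaced by an independent copy $\xi_i'$, and put
\[
h_i=\E_{\xi_i'}\bigl[g_{\lambda_t^{(i)}}(\xi_i)-\nabla F(\lambda_t^{(i)})\bigr].
\]
The hypotheses hold with $b=4S/n$, and $n^{-1}\sum_ih_i$ is within $4S/n$ of $\hat g_t-\nabla F(\lambda_t)$. Take $p=2+\log(3T)$, and apply Markov's inequality and a union bound. With probability at least $2/3$, every error is at most $C(\sqrt{p/n}+pS\log(2n)/n)$. This is at most $\eps$ for the stated $n$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

In this subsection and the next we rescale so that $\alpha=1$. It is enough to build losses that are $\theta$-smooth with $\theta=2+\delta$. Replacing $f(x)$ by $r^2f(x/r)$ preserves smoothness and multiplies gradients by $r$. So it is also enough that the losses be $G_\delta$-Lipschitz for some constant $G_\delta$, with $\eps=G_\delta/m$.

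The next lemma lets a single convex function act like a different function at each step. Interpolation was used earlier to build cycles of first-order methods by \citet{goujaud23}.

\begin{lem}[Clock]\label{lem:clock}
There is $\rho\in(0,1/2)$, depending only on $\delta$, and for each $T$ there are points $x_0,\dots,x_T\in\R^{T+2}$ of norm at most $C_\delta$ and mutual distance at least $1$, with the following property.

For each $t<T$, let $E_t$ be a subset of the ball of radius $10$ in a common Euclidean space. Let $(Y,\psi_t(Y),\Gamma_t(Y))_{Y\in E_t}$ be triples that satisfy Eq.~\ref{eq:interp}, with $|\psi_t|\le200$ and $\|\Gamma_t\|\le200$. These data determine a convex, $\theta$-smooth, $C_\delta$-Lipschitz function whose gradient step maps
\[
(x_t+\rho q,\ \rho Y)\ \longmapsto\ \bigl(x_{t+1},\ \rho(Y-\Gamma_t(Y))\bigr)\qquad\text{for }t<T,\ \|q\|\le1,\ Y\in E_t .
\]
\end{lem}
\begin{proof}
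Let $\sigma=1-2/\theta$ and $A=\sigma^{-1/2}$. With orthonormal $e_*,e_0,\dots,e_T$, put
\[
x_t=e_t+(-1)^tAe_*,\qquad d_t=x_t-x_{t+1}.
\]
We claim that, for $s\ne t$,
\begin{equation}\label{eq:slack}
\ip{d_t}{x_s-x_t}+\frac1{2\theta}\|d_s-d_t\|^2\le-\sigma .
\end{equation}
If $s-t$ is even, the left side equals $-1+2/\theta$. If $s-t$ is odd, the coordinate $e_*$ contributes $-4A^2+8A^2/\theta=-4$, and the others contribute at most $-1+3/\theta\le1/2$. This proves the claim.

To the point $(x_t+\rho q,\rho Y)$, assign the value $\rho\ip{d_t}q+\rho^2(\|q\|^2/2+\psi_t(Y))$ and the gradient $(d_t+\rho q,\rho\Gamma_t(Y))$. For two points with the same $t$, Eq.~\ref{eq:interp} is the sum of the inequalities for the two blocks of coordinates. For two points with different $t$, the difference of its two sides is within $CA\rho$ of its value at $\rho=0$. By Eq.~\ref{eq:slack}, it holds if $\rho\le\sigma/(CA)$. Now apply Lemma~\ref{lem:interp}.
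\end{proof}

To prove the theorem, use Lemma~\ref{lem:clock} with $E_t=[-1,1]$, $\psi_t(Y)=Y^2/2$ and $\Gamma_t(Y)=Y$. We get a function $f_0$ whose gradient step maps the ball of radius $\rho$ around $\bar x_t=(x_t,0)$ to the point $\bar x_{t+1}$. Its Hessian is the identity on these disjoint balls.

Let $\chi$ be a smooth function that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put $\phi(q,Y)=c_0Y\chi(\|q\|^2+Y^2)$, with a universal $c_0>0$ such that $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|\le1$. Define
\[
f(\lambda,\xi)=f_0(\lambda)+\rho^2\sum_{t<T}\xi_t\,\phi\bigl((\lambda-\bar x_t)/\rho\bigr),
\]
where the $\xi_t$ are independent signs with means $2\eps s_t/(c_0\rho)$. Inside the balls the Hessian lies between $0$ and $2I$. So these losses are convex, $\theta$-smooth and $C_\delta$-Lipschitz.

Start at $\bar x_0$. If $\|\lambda_t-\bar x_t\|\le\rho/2$ and $\hat g_t$ is accurate, then $\lambda_{t+1}$ is within $\eps$ of $(x_{t+1},-2\eps s_t)$. For $m\ge C_\delta$ we have $3\eps\le\rho/2$, so this continues for all $t$, and the iterates reveal $s$. Each evaluation depends on at most one sign. Lemma~\ref{lem:coins} gives the lower bound. The upper bound is fresh sampling with Lemma~\ref{lem:conc}. \qed

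\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $\Pi$ for the projection onto the unit ball of any Euclidean space. A sample is an index $z$ drawn uniformly from $\{1,\dots,D\}$. A bar denotes the average over $z$.

\subsubsection{Gradient descent executes a sequence of maps}

\begin{lem}[Simulation]\label{lem:sim}
There are an integer $R$ and a constant $C_\delta$, depending only on $\delta$, with the following property. Let $\mathcal H_0,\dots,\mathcal H_K$ be Euclidean spaces and $y_0\in\mathcal H_0$ a unit vector. For $1\le i\le K$, let $\Psi_i(\cdot,z):\mathcal H_{i-1}\to\mathcal H_i$ be $8$-Lipschitz maps that vanish at $0$. Suppose that $\kappa=C_\delta\eps\le1$.

Then there are a starting point and convex, $\theta$-smooth, $C_\delta$-Lipschitz losses $f(\cdot,z)$, each determined by the maps $\Psi_i(\cdot,z)$ for the same $z$, such that the following holds. If the first $K(R+1)$ estimates are accurate, then fixed functions of the iterates give vectors $y_i$ in the unit ball of $\mathcal H_i$ with
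\[
\|y_i-\Pi(\bar\Psi_i(y_{i-1}))\|\le\kappa,\qquad i=1,\dots,K .
\]
\end{lem}
\begin{proof}
Let $R$ be the least even integer with $(1+\delta)^R\ge8$, and put $\eta=(1+\delta)^{-R}$. We apply Lemma~\ref{lem:clock}, for each $z$, in the space $\mathcal H_0\oplus\dots\oplus\mathcal H_K$. Cycle $i$ consists of one writing step followed by $R$ amplifying steps.

For the \emph{writing step}, $E_t$ is the ball of radius $10$ in the subspace $\mathcal H_{i-1}$, and
\[
\psi_t(Y)=\tfrac12\|Y\|^2,\qquad\Gamma_t(Y)=Y-\eta\Psi_i(\Pi Y,z).
\]
The second term of $\Gamma_t$ lies in $\mathcal H_i$, which is orthogonal to $E_t$. So for $Y,Y'\in E_t$,
\[
\psi_t(Y')-\psi_t(Y)-\ip{\Gamma_t(Y)}{Y'-Y}=\tfrac12\|Y'-Y\|^2,\qquad
\|\Gamma_t(Y')-\Gamma_t(Y)\|^2\le2\|Y'-Y\|^2 .
\]
Thus Eq.~\ref{eq:interp} holds.

For an \emph{amplifying step}, $E_t$ is the full ball of radius $10$. The function $\psi_t$ is the quadratic form with Hessian $\theta I$ on $\mathcal H_i$ and $I$ on its complement, and $\Gamma_t=\nabla\psi_t$. The exact step multiplies the $\mathcal H_i$ component by $-(1+\delta)$. It sets $q$ and all other components to zero.

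Write $\lambda_t=(x_t+\rho q,\rho Y)$, and start with $q=0$ and $Y=y_0$. Put $\eps'=\eps/\rho$ and $\kappa=2^{R+2}\eps'$. Suppose that at the start of cycle $i$ the $\mathcal H_{i-1}$ component $\tilde y_{i-1}$ has norm at most $9$, and that the rest of $(q,Y)$ has norm at most $\eps'$. Set $y_{i-1}=\Pi\tilde y_{i-1}$.

The gradient step of $F$ is $2$-Lipschitz, because $\theta\le3$. So after the writing step, $(q,Y)$ is within $3\eps'$ of $(0,\eta\bar\Psi_i(y_{i-1}))$. Each amplifying step at most doubles the error in $\mathcal H_i$ and adds $\eps'$ to it. It leaves the rest of $(q,Y)$ with norm at most $\eps'$. The error therefore never exceeds $\kappa\le1$, so $\|q\|\le1$ and $\|Y\|\le10$ throughout. At the end of the cycle, $\|\tilde y_i-\bar\Psi_i(y_{i-1})\|\le\kappa$ and $\|\tilde y_i\|\le9$. This completes the induction.
\end{proof}

\subsubsection{A search problem that uses up samples}

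Fix an integer $k\ge1$ and $\beta=2^{-I}$ with an integer $I\ge0$. Put
\[
\tau=\frac{\beta}{40k^2},\qquad\zeta=2^{-16},\qquad D=\Bigl\lceil\frac{k}{\zeta\tau^2}\Bigr\rceil,\qquad
J=\lceil\log_2(2^{16}(D+1))\rceil,\qquad M=2^J .
\]
Let $\Omega=\{1,\dots,D+1\}\times\{+,-\}$. For $\omega\in\Omega^M$, let $\hat\pi_\omega$ be its empirical distribution. Define $p(\omega)\in\R^{D+1}$ by
\[
p(\omega)_i=\sqrt{\hat\pi_\omega(i,+)}-\sqrt{\hat\pi_\omega(i,-)},
\]
so that $\|p(\omega)\|\le1$. Let $\mathcal B$ be the set of multiples of $\tau$ in $[\beta/2,2]$.

The tree has levels $V_0=\{\text{root}\}$ and $V_{j+1}=V_j\times\Omega^M\times\mathcal B$ for $j<k$. Each node $v$ of depth less than $k$ has an independent, uniformly random orthonormal basis $(u_v,o_{v,1},\dots,o_{v,D})$ of $\R^{D+1}$. Put
\[
w_{v,z}=\beta u_v+o_{v,z}.
\]
Consider $v\in V_j$, with path $v_0,\dots,v_j=v$ from the root and $v_{i+1}=(v_i,\omega_i,b_i)$. Write $p_i=p(\omega_i)$, and define
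\[
\dis(v)=\max_{i<j}|b_i-\beta\ip{p_i}{u_{v_i}}|,\qquad
\dis(v,z)=\max_{i<j}|b_i-\ip{p_i}{w_{v_i,z}}| .
\]
Both are zero at the root. We call $v\in V_j$ \emph{good} if $\dis(v)\le2j\tau$. We say that $z$ \emph{sees} $v$ if $\dis(v,z)\le2k\tau$. The \emph{record} of $z$ consists of the vectors $w_{v,z}$, labeled by $v$, at the nodes of depth less than $k$ that $z$ sees. If $z$ sees $v$, then it sees every ancestor of $v$. So the record determines which nodes $z$ sees, and it determines $\dis(v,z)$ at those nodes.

\begin{lem}[Hardness]\label{lem:hard}
Let $Z$ be a fixed set of $n<k/(16\beta^2)$ indices. Any randomized procedure that is given the records of $Z$ returns a good node of $V_k$ with probability at most $1/10$.
\end{lem}
\begin{proof}
For a node $v$, let $A(v)$ be the set of $z\in Z$ that see $v$, and let $a=|A(v)|$. When $v$ has depth less than $k$, define $r_v$ by
\begin{equation}\label{eq:proj}
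u_v=\frac{\beta}{1+a\beta^2}\sum_{z\in A(v)}w_{v,z}+r_v .
\end{equation}
For $z\in A(v)$ we have $\ip{u_v}{w_{v,z}}=\beta$ and $\sum_{z'\in A(v)}\ip{w_{v,z'}}{w_{v,z}}=1+a\beta^2$. So $r_v$ is the component of $u_v$ orthogonal to the vectors $(w_{v,z})_{z\in A(v)}$.

The set $A(v)$ is determined by the bases at the other nodes. The records of $Z$ are determined by those bases and by $(w_{v,z})_{z\in A(v)}$. Given all of this, the law of $r_v$ is invariant under rotations of a space of dimension at least $D+1-n$. Therefore
\[
\E[r_vr_v^\top\mid\text{records}]\preceq\frac{I_{D+1}}{D+1-n}\preceq\frac{I_{D+1}}{4000k^3}.
\]
This holds for every $v$. The returned path $v_0,\dots,v_k$ depends only on the records and on independent randomness. By Chebyshev's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:cheb}
|\ip{p_i}{r_{v_i}}|\le\frac1{20k}\quad\text{for all }i<k .
\end{equation}

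Suppose that Eq.~\ref{eq:cheb} holds and that $v_k$ is good. Fix $i<k$, and let $a=|A(v_i)|$. Taking the inner product of Eq.~\ref{eq:proj} with $p_i$ and rearranging gives
\[
\beta\sum_{z\in A(v_i)}\ip{p_i}{o_{v_i,z}}=\ip{p_i}{u_{v_i}}-(1+a\beta^2)\ip{p_i}{r_{v_i}} .
\]
Since $v_k$ is good and $b_i\ge\beta/2$, we have $\ip{p_i}{u_{v_i}}\ge1/2-2k\tau/\beta\ge0.45$. Since $1+a\beta^2\le2k$, the right side is at least $0.35$.

Each $z\in A(v_{i+1})$ has $|\ip{p_i}{o_{v_i,z}}|\le4k\tau$. These indices contribute at most $4k\tau n\beta\le0.1$ to the left side. The indices in $A(v_i)\setminus A(v_{i+1})$ must contribute the remaining $1/4$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\tfrac14\le\beta\,|A(v_i)\setminus A(v_{i+1})|^{1/2}.
\]
These $k$ sets are disjoint subsets of $Z$. So $n\ge k/(16\beta^2)$, a contradiction.
\end{proof}

\subsubsection{A sequence of maps that solves the search problem}

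\begin{lem}[Descent of the tree]\label{lem:prog}
Suppose that $2^{13}\kappa\le\beta$ and $(J+1)\kappa\le2^{-12}$. There are $K=k(I+J+3)$ maps $\Psi_i(\cdot,z)$ as in Lemma~\ref{lem:sim}, determined by the record of $z$, with the following property. For every choice of the bases, let $y_0=1\in\R^{V_0}$, and let $y_i$ be any vectors in the unit balls with $\|y_i-\Pi(\bar\Psi_i(y_{i-1}))\|\le\kappa$. Then $y_K\in\R^{V_k}$ is within $8\zeta+\kappa$ of a unit vector supported on good nodes.
\end{lem}
\begin{proof}
We use $I+J+3$ maps for each level $j<k$. Assume that the current vector $y\in\R^{V_j}$ is within $8\zeta+\kappa$ of a unit vector $y^*$ supported on good nodes. This is true for $j=0$. We prove that it remains true at level $j+1$.

Call $z$ \emph{typical} for $v\in V_j$ if $|\ip{p_i}{o_{v_i,z}}|\le\tau$ for all $i<j$. In that case $|\dis(v,z)-\dis(v)|\le\tau$. Call $z$ typical for $(v,\omega)$ if, in addition, $|\ip{p(\omega)}{o_{v,z}}|\le\tau$. By Bessel's inequality, each of these at most $k$ conditions excludes at most $\tau^{-2}$ indices. So in both cases the fraction of indices that are not typical is at most $\zeta$.

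\medskip\noindent\emph{Step 1: reading the hidden directions (one map).} Use
\[
\Psi(y,z)=\bigl(|y_v|\,\mathbf 1\{z\text{ sees }v\}\,w_{v,z}\bigr)_{v\in V_j},
\]
which is $\sqrt2$-Lipschitz. Let $\sigma_v$ be the fraction of indices that see $v$. The average of $\mathbf 1\{z\text{ sees }v\}w_{v,z}$ is within $D^{-1/2}$ of $\beta\sigma_vu_v$. If $v$ is good, then every typical $z$ sees $v$, so $\sigma_v\ge1-\zeta$. With the unit vector $x^*=(|y_v^*|u_v)_v$, we obtain
\[
\|\bar\Psi(y)-\beta x^*\|\le\beta(9\zeta+\kappa)+D^{-1/2}.
\]

\medskip\noindent\emph{Step 2: amplifying ($I$ maps) and splitting signs (one map).} Apply $x\mapsto2x$ exactly $I$ times. The vectors $2^i\beta x^*$ lie in the unit ball for $i\le I$, so the projections do not increase the error. Then replace each coordinate by its positive and negative parts. This map into $\R^{V_j\times\Omega}$ is $1$-Lipschitz and preserves norms. Let $Y^*$ be the image of $x^*$. Summing the geometric series of errors, the current vector is within
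\[
e_0=9\zeta+\kappa+\frac1{\beta\sqrt D}+\frac{2\kappa}\beta
\]
of $Y^*$. Moreover $(Y^*_{v,\cdot})^2=(y_v^*)^2\pi_v$, where $\pi_v$ is the distribution on $\Omega$ given by $\pi_v(i,\pm)=((u_{v,i})_\pm)^2$.

\medskip\noindent\emph{Step 3: lengthening the names ($J$ maps).} For $Y\in\R^{V_j\times\Omega^l}$, replace each block $Y_v$ by $Y_v\otimes Y_v/\|Y_v\|$, with $0$ mapped to $0$. This doubles $l$ and preserves the norm of each block. Differentiation shows that the map is $3$-Lipschitz. We apply it $J$ times, so that $l$ goes from $1$ to $M$.

Euclidean errors may grow in this step, so we follow a different quantity. Let $\nu_v(\omega)=Y_{v,\omega}^2/\|Y_v\|^2$. Let $W_v$ be the Wasserstein-1 distance between $\nu_v$ and $\pi_v^{\otimes l}$, for the Hamming distance divided by $l$. Omitting zero blocks, define
\[
\df(Y)=1-\sum_{v\text{ good}}\|Y_v\|^2(1-W_v).
\]
It has three properties.
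\begin{itemize}
\item We have $\df(Y^*)=0$.
\item The map above does not increase $\df$. It replaces $\nu_v$ by $\nu_v\otimes\nu_v$, and the product of two optimal couplings shows that $W_v$ does not increase.
\item The function $\df$ is $4$-Lipschitz on the unit ball. By Kantorovich duality,
\[
1-\df(Y)=\min_\phi\sum_{v\text{ good}}\sum_\omega Y_{v,\omega}^2(1-\phi_v(\omega)),
\]
where each $\phi_v$ is $1$-Lipschitz with mean zero under $\pi_v^{\otimes l}$. Such functions satisfy $0\le1-\phi_v\le2$, and $\sum|Y_{v,\omega}^2-Y_{v,\omega}'^{\,2}|\le2\|Y-Y'\|$.
\end{itemize}
Hence the vector $Y$ obtained after this step satisfies
\[
\df(Y)\le4(e_0+J\kappa)=4\Bigl(9\zeta+\frac1{\beta\sqrt D}+\frac{2\kappa}\beta+(J+1)\kappa\Bigr)\le2^{-8},
\]
since each of the four terms in the parentheses is at most $2^{-12}$.

Call $(v,\omega)$ \emph{sound} if $v$ is good and $\mathrm{TV}(\hat\pi_\omega,\pi_v)\le1/64$. This total variation distance is a $1$-Lipschitz function of $\omega$. Its mean under $\pi_v^{\otimes M}$ is at most $\sqrt{(D+1)/M}\le2^{-8}$, so its mean under $\nu_v$ is at most $W_v+2^{-8}$. By Markov's inequality,
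\begin{equation}\label{eq:sound}
\sum_{(v,\omega)\text{ sound}}Y_{v,\omega}^2\ \ge\sum_{v\text{ good}}\|Y_v\|^2\bigl(1-64W_v-\tfrac14\bigr)\ \ge\ 1-64\,\df(Y)-\tfrac14\ \ge\ \tfrac12 .
\end{equation}
For a sound pair, $\|p(\omega)-u_v\|^2\le2\|\sqrt{\hat\pi_\omega}-\sqrt{\pi_v}\|^2\le4\,\mathrm{TV}(\hat\pi_\omega,\pi_v)\le1/16$. Thus $\ip{p(\omega)}{u_v}\ge3/4$.

\medskip\noindent\emph{Step 4: moving to the children (one map).} Let $b(v,\omega,z)$ be a multiple of $\tau$ nearest to $\ip{p(\omega)}{w_{v,z}}$, with a fixed rule for ties. Say that $z$ \emph{accepts} $(v,\omega)$ if $\dis(v,z)\le(2j+1)\tau$ and $b(v,\omega,z)\in\mathcal B$. With $e_{v'}$ the standard basis of $\R^{V_{j+1}}$, use
\[
\Psi(Y,z)=8\sum_{v,\omega}Y_{v,\omega}\,\mathbf 1\{z\text{ accepts }(v,\omega)\}\,e_{(v,\omega,b(v,\omega,z))}.
\]
This linear map has norm at most $8$. It is determined by the record of $z$, because acceptance implies that $z$ sees $v$.

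Write $\bar\Psi(Y)=U+U'$, where $U$ collects the terms in which $z$ is typical for $(v,\omega)$. Different pairs $(v,\omega)$ contribute to disjoint sets of coordinates, so $\|U'\|\le8\zeta$.

If a typical $z$ accepts $(v,\omega)$, then
\[
\dis(v)\le(2j+2)\tau,\qquad|b(v,\omega,z)-\beta\ip{p(\omega)}{u_v}|\le\tfrac32\tau .
\]
So the corresponding child is good. Thus $U$ is supported on good nodes of $V_{j+1}$.

If $(v,\omega)$ is sound, then every typical $z$ accepts it. Indeed $\dis(v,z)\le(2j+1)\tau$, and $b(v,\omega,z)$ lies between $3\beta/4-3\tau/2\ge\beta/2$ and $\beta+3\tau/2\le2$. Typical indices produce at most four values of $b$. So the block of $U$ belonging to this pair has norm at least $4(1-\zeta)|Y_{v,\omega}|$. By Eq.~\ref{eq:sound}, $\|U\|\ge1$.

Therefore $\Pi(U)$ is a unit vector supported on good nodes, and the next vector is within $8\zeta+\kappa$ of it. This completes the induction.
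\end{proof}

\subsubsection{Completion of the proof}

Let $\kappa=C_\delta/m$ be the error in Lemma~\ref{lem:sim}. The hypothesis $\log(Tm)\le c_\delta m$ makes $m$ large enough that $\kappa\le2^{-14}$. Let $\beta$ be the power of two with $2^{13}\kappa\le\beta<2^{14}\kappa$.

For any $1\le k\le T$ we have $I+J+3\le C_\delta\log(Tm)$. So the hypothesis also gives $(J+1)\kappa\le2^{-12}$. Choose
\[
k=\lfloor c'_\delta T/\log(Tm)\rfloor,
\]
with $c'_\delta$ small enough that $k(I+J+3)(R+1)\le T$. If $k=0$, the theorem follows from Eq.~\ref{eq:base}.

Otherwise, apply Lemma~\ref{lem:sim} to the maps of Lemma~\ref{lem:prog}. For every choice of the bases this gives a problem satisfying Assumption~\ref{ass}. Its starting point does not depend on the bases, and the loss $f(\cdot,z)$ is determined by the record of $z$.

Suppose that an $\eps$-accurate tracker uses $n<k/(16\beta^2)$ samples. Given their records, we can run it and compute $y_K$ from its iterates. With probability at least $2/3$, the vector $y_K$ is within $8\zeta+\kappa<10^{-3}$ of a unit vector supported on good nodes of $V_k$. Draw a node $v$ with probability proportional to $(y_K)_v^2$, or return any node if $y_K=0$. The result is good with overall probability more than $1/2$.

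The sampled indices are independent of the bases. Conditioning on them, this contradicts Lemma~\ref{lem:hard}. Hence
\[
N^*\ge\frac{k}{16\beta^2}\ge c_\delta\frac{Tm^2}{\log(Tm)} .
\]
\qed

\begin{thebibliography}{99}\small
\bibitem[Amir et~al.(2021)]{amir21} I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.
\bibitem[Arjevani et~al.(2023)]{arjevani23} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem[Azagra and Mudarra(2017)]{azagra17} D.~Azagra and C.~Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. \emph{Journal of Mathematical Analysis and Applications}, 446, 2017.
\bibitem[Bousquet et~al.(2020)]{bousquet20} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.
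\bibitem[Buchholz et~al.(2018)]{buchholz18} A.~Buchholz, F.~Wenzel, and S.~Mandt. Quasi-Monte Carlo variational inference. In \emph{ICML}, 2018.
\bibitem[Bun et~al.(2014)]{bun14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem[Carlon et~al.(2020)]{carlon20} A.~Carlon, L.~Espath, R.~Lopez, and R.~Tempone. Multi-iteration stochastic optimizers. arXiv:2011.01718, 2020.
\bibitem[Chen et~al.(2026)]{chen26} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
\bibitem[Cohen et~al.(2021)]{cohen21} J.~M. Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. In \emph{ICLR}, 2021.
\bibitem[Elder(2016)]{elder16} S.~Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
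\bibitem[Fan and Lei(2024)]{fan24} J.~Fan and Y.~Lei. High-probability generalization bounds for pointwise uniformly stable algorithms. \emph{Applied and Computational Harmonic Analysis}, 70, 2024.
\bibitem[Fang et~al.(2018)]{fang18} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem[Feige et~al.(1994)]{feige94} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23, 1994.
\bibitem[Foster et~al.(2019)]{foster19} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.
\bibitem[Fujisawa and Sato(2021)]{fujisawa21} M.~Fujisawa and I.~Sato. Multilevel Monte Carlo variational inference. \emph{Journal of Machine Learning Research}, 22, 2021.
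\bibitem[Giles(2008)]{giles08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem[Goujaud et~al.(2023)]{goujaud23} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem[Hardt and Ullman(2014)]{hardt14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.
\bibitem[Hardt et~al.(2016)]{hardt16} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem[Kingma and Welling(2014)]{kingma14} D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. In \emph{ICLR}, 2014.
\bibitem[Livni(2022)]{livni22} R.~Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.
\bibitem[Nguyen et~al.(2017)]{nguyen17} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
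\bibitem[Nissim et~al.(2023)]{nissim23} K.~Nissim, U.~Stemmer, and E.~Tsfadia. Adaptive data analysis in a balanced adversarial model. In \emph{NeurIPS}, 2023.
\bibitem[Pinelis(1994)]{pinelis94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.
\bibitem[Ranganath et~al.(2014)]{ranganath14} R.~Ranganath, S.~Gerrish, and D.~M. Blei. Black box variational inference. In \emph{AISTATS}, 2014.
\bibitem[Steinke and Ullman(2015)]{steinke15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.
\bibitem[Taylor et~al.(2017)]{taylor17} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017.
\end{thebibliography}

\end{document}
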